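# The Approximation Threshold of the Service Center Location Polytope with Maximum-Attraction Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well convex programs of tractable size can approximate the service center location polytope with capacities and maximum-attraction demand. For $n$ candidate locations the best factor is $(1+o(1))\log_4 n$. An explicit linear program of polynomial size implies every valid inequality up to this factor, for all capacities and demands. Conversely, on some instances every linear or semidefinite program that achieves $(1-\varepsilon)\log_4 n$ has size greater than $\exp(n^{\varepsilon/8})$. The previously known inequalities leave an unbounded gap already for two locations.

## 1. Introduction

Fix capacities $c_j\ge0$ and demands $d_{ij}\ge0$ for $m$ customer sites and $n$ candidate locations. Our subject is the polytope $\mathrm{conv}(\chi)$ of Luo [1], where

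$$
\chi=\left\{[x,y]\in\mathbb R_+^{m\times n}\times\{0,1\}^n\ \middle|\
\begin{array}{ll}
\sum_i x_{ij}\le c_jy_j&\forall j\in[n],\\[2pt]
\sum_j x_{ij}\le\max_k d_{ik}y_k&\forall i\in[m]
\end{array}\right\}.\tag{1}
$$

A *relaxation* is a convex set $\mathcal R$ with $\chi\subseteq\mathcal R\subseteq\mathbb R_+^{m\times n}\times[0,1]^n$. Its *gap* is the least $\alpha\ge1$ such that

$$[x/\alpha,\,y]\in\mathrm{conv}(\chi)\qquad\text{for all }[x,y]\in\mathcal R .$$

Its *size* is the least order of a linear matrix inequality whose solution set, possibly intersected with an affine space, projects onto $\mathcal R$. A linear program is the diagonal case, so its size is at most its number of inequalities.

We show that the best gap at polynomial size is $(1+o(1))\log_4 n$. Theorem 1 attains it with $O(mn^2)$ linear inequalities. Theorem 2 shows, without any complexity assumption, that even semidefinite programs of size $\exp(n^{o(1)})$ cannot improve the leading constant. Theorem 3 gives a conditional lower bound for arbitrary algorithms.

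### 1.1. Motivation and background

In (1), $y_j$ opens a center and $x_{ij}$ is the demand of site $i$ served at $j$. Under the maximum attraction principle [1, 2], the most attractive open center determines how much demand a site generates. Any open center may then serve that demand. Two centers can therefore be complements, with one attracting the customers that the other serves. This effect is absent when demand is fixed, and it is the source of the logarithm.

Luo [1] found valid and facet-defining inequalities for $\mathrm{conv}(\chi)$, and pointed to the difficulty of identifying them as an obstacle to their use. This leaves open how much of the polytope any tractable family of inequalities can capture. The gap measures this. If it is at most $\alpha$, then every relaxed solution $[x,y]$ is matched by a lottery over feasible solutions that opens center $j$ with probability $y_j$ and delivers every flow $x_{ij}/\alpha$ in expectation.

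### 1.2. Literature review

The facets in [1] have the form of flow cover inequalities [3], which were developed for capacitated facility location in [4]. Comparing relaxations by a worst-case scaling factor follows Goemans [5]. For fixed demand and metric costs, An, Singh and Svensson [6] obtained a relaxation with constant integrality gap. We know of no earlier gap bound for (1).

Our rounding samples at many densities, an idea used for unique coverage by Demaine et al. [7]. Its treatment of overloads is in the spirit of contention resolution [8]. Our lower bounds attach a set system to a two-prover game, as in the hardness proofs for set cover [9].

Lower bounds on the size of formulations rest on factorizations of slack matrices [10, 11, 12]. Strong bounds for constraint satisfaction were proved in [13, 14, 15]. We use a recent rank bound of Pelleriti and Pokutta [16], which builds on work of Kothari and Lin and requires two distributions with bounded independence. In [16] these come from linear equations and polynomial interpolation. Our sharp constant calls for games with $n^{1-o(1)}$ labels per vertex that stay sound against lists of $n^{1-o(1)}$ labels, and we construct the distributions for such games. The construction uses the low-degree expansion of a planted distribution (compare [17, 18]) and a correction to exact independence in the manner of [19].

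## 2. Approximate formulations of $\mathrm{conv}(\chi)$

We begin by expressing the gap through valid inequalities of the form

$$r\cdot x\le f_0+f\cdot y,\qquad r,f,f_0\ge0.\tag{2}$$

We call $r\cdot x$ the revenue.

**Proposition 1.** *A relaxation has gap at most $\alpha$ if and only if it satisfies $r\cdot x\le\alpha(f_0+f\cdot y)$ for every inequality (2) that is valid for $\chi$.*

*Proof.* Setting one $x_{ij}$ to $0$, or one $y_j$ to $1$, maps $\chi$ into itself. So within $\mathbb R_+^{m\times n}\times[0,1]^n$, the polytope $\mathrm{conv}(\chi)$ coincides with $\mathrm{conv}(\chi)+\mathrm{cone}\{[-e_{ij},0],[0,e_j]\}$. The latter polyhedron contains the origin, and is therefore described by inequalities of the form (2). Apply this description to $[x/\alpha,y]$. ∎

The formulation in [1] replaces the demand constraint by $\sum_jx_{ij}\le\sum_kd_{ik}q_{ik}$, $\sum_kq_{ik}\le1$ and $0\le q_{ik}\le y_k$.

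**Proposition 2.** *The linear relaxation of that formulation, with all inequalities of [1, Theorems 2 and 3] added, has unbounded gap for $m=1$ and $n=2$.*

*Proof.* For $M\ge3$ take $c=(1/M,1)$ and $d=(M,1/M)$. The point $x=(0,1)$, $y=(1/M,1)$, $q=(1/M,0)$ lies in the linear relaxation. The nontrivial inequalities of [1, Theorem 2] are $x_{11}\le My_1$, $x_{12}\le My_2$ and

$$x_{11}+x_{12}\le\min\{1/M+(M-1/M)y_2,\ \ 1+(M-1)y_1,\ \ My_1+y_2/M\}.$$

The point satisfies them. The hypotheses of [1, Theorem 3] cannot hold, because $c_1+c_2<d_{11}$. However, the valid inequality $x_{12}\le y_1+y_2/M$ is violated by the factor $M/2$. ∎

To repair this, we record which center attracts each unit of flow. Let $z_{ijk}$ be the fraction of site $i$ that is attracted by $k$ and served by $j$. Define $\mathcal R^*$ as the set of $[x,y]$ with $y\in[0,1]^n$ for which some $z\ge0$ satisfies, for all values of the free indices,

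$$
\begin{gathered}
x_{ij}=\sum_kd_{ik}z_{ijk},\qquad \sum_{j,k}z_{ijk}\le1,\qquad\sum_jz_{ijk}\le y_k,\qquad\sum_kz_{ijk}\le y_j,\\
\sum_{i,k}d_{ik}z_{ijk}\le c_jy_j,\qquad\sum_id_{ik}z_{ijk}\le c_jy_k .
\end{gathered}\tag{3}
$$

The last constraint ties the capacity of one center to the opening of another.

**Proposition 3.** *$\mathcal R^*$ is a relaxation.*

*Proof.* Let $[x,y]\in\chi$. For each site $i$ with positive attracted demand, choose an open center $k(i)$ attaining the maximum in (1), and put $z_{ijk(i)}=x_{ij}/d_{ik(i)}$. Set all other entries to zero. Then $z_{ijk}>0$ only if $j$ and $k$ are both open, and (3) follows from (1). ∎

Here is the intuition for the constant. At scale $t$, open each center independently with probability about $ty_j$, and weight the scales by $dt/t^2$. A center matters only while $ty_j$ lies between about $1/n$ and $1$, so its total opening weight is about $y_j\ln n$. Suppose that the attracting centers of a site have $y$-mass $p$, and so do its serving centers. The site is then served with total weight about

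$$\int_0^\infty(1-\mathrm e^{-tp})^2\,\frac{dt}{t^2}=2p\int_0^\infty\frac{\mathrm e^{-u}-\mathrm e^{-2u}}{u}\,du=p\ln4 .\tag{4}$$

The ratio of the two factors is $\log_4n$. Section 2.1 shows that capacities cost only a lower-order term. Section 2.2 constructs instances on which no small formulation does better.

### 2.1. Technical lemmas for rounding

Fix a solution $[x,y,z]$ of (3), a valid inequality (2), and $\delta\in(0,1/2]$. Write $\Psi=f_0+f\cdot y$.

We first cut each site into layers. Let $0=v_0<v_1<\cdots$ consist of zero and the distinct positive demands of site $i$. For $s\ge1$, the layer $\ell=(i,s)$ has weight $w_\ell=v_s-v_{s-1}$ and attracting set $A_\ell=\{k:d_{ik}\ge v_s\}$. Put

$$r_{\ell j}=r_{ij},\qquad z_{\ell jk}=z_{ijk}\mathbf 1[k\in A_\ell],\qquad z_{\ell j}=\sum_kz_{\ell jk},\qquad p_\ell=\sum_jz_{\ell j}.$$

The weights of the layers of $i$ with $k\in A_\ell$ sum to $d_{ik}$. Hence $r\cdot x=\sum_{\ell,j}w_\ell r_{\ell j}z_{\ell j}$, and

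$$p_\ell\le1,\quad\sum_jz_{\ell jk}\le y_k,\quad z_{\ell j}\le y_j,\quad\sum_\ell w_\ell z_{\ell j}\le c_jy_j,\quad\sum_\ell w_\ell z_{\ell jk}\le c_jy_k.\tag{5}$$

A *plan* for $S\subseteq[n]$ is an array $\xi\ge0$ with

$$\sum_j\xi_{\ell j}\le\mathbf 1[S\cap A_\ell\ne\emptyset],\qquad\sum_\ell w_\ell\xi_{\ell j}\le c_j\mathbf 1[j\in S].$$

Summing $w_\ell\xi_{\ell j}$ over the layers of each site gives a point of $\chi$ with open set $S$. Suppose that for each $t\ge t_0$ we have a random set $S_t$, containing $j$ with probability $\pi_j(t)$, and a plan $\xi^t$ for it. Then (2) gives

$$\sum_{\ell,j}w_\ell r_{\ell j}\int_{t_0}^\infty\mathbb E\,\xi^t_{\ell j}\,\frac{dt}{t^2}\ \le\ \frac{f_0}{t_0}+\sum_jf_j\int_{t_0}^\infty\pi_j(t)\,\frac{dt}{t^2}.\tag{6}$$

Call a pair $(\ell,j)$ *light* if $y_j\le\delta p_\ell$, and *heavy* otherwise. Split the revenue accordingly as $r\cdot x=W_{\rm light}+W_{\rm heavy}$.

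**Lemma 1.** $\displaystyle W_{\rm light}\le\frac{\ln(n/\delta^2)+1/\delta}{(1-\delta)^2(\ln4-2\delta)}\,\Psi$.

*Proof.* Take $t_0=\delta$. Open centers independently, with $\pi_j(t)=\min\{1,ty_j\}$ if $ty_j\ge\delta^2/n$, and $\pi_j(t)=0$ otherwise. Then $\int\pi_j\,dt/t^2\le y_j(\ln(n/\delta^2)+1)$. So the right side of (6) is at most $(\ln(n/\delta^2)+1/\delta)\Psi$.

For each light pair $(\ell,j)$ with $j$ open, let $j$ *bid* for $\ell$ independently with probability $z_{\ell j}/y_j$. If $S_t$ meets $A_\ell$ and there is a bidder, give the whole layer to a bidder with largest $r_{\ell j}$. Let $\xi^t$ be the average of this assignment over the bids, with $S_t$ fixed. Since $\xi^t_{\ell j}\le z_{\ell j}/y_j$ for open $j$, this is a plan by (5).

Fix $\ell$. Let $B$ be a set of centers forming light pairs with $\ell$, and suppose $\zeta=\sum_{j\in B}z_{\ell j}>0$. We claim that

$$\int_\delta^\infty\Pr[S_t\text{ meets }A_\ell\text{ and some }j\in B\text{ bids for }\ell]\,\frac{dt}{t^2}\ge(1-\delta)^2(\ln4-2\delta)\,\zeta.\tag{7}$$

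The lemma follows from the claim: apply it to $B=\{j:(\ell,j)\text{ light},\ r_{\ell j}\ge\gamma\}$, integrate over $\gamma>0$, sum over $\ell$ with weights $w_\ell$, and use (6).

Both events in (7) are increasing in the independent opening and bidding variables. By Harris's inequality, their joint probability is at least the product of their probabilities.

By (5), $\sum_{k\in A_\ell}y_k\ge p_\ell$. Centers with $\pi_k(t)=0$ contribute at most $\delta^2$ to $\sum_kty_k$. So the first event has probability at least $1-\mathrm e^{-(tp_\ell-\delta^2)_+}$.

Let $B(t)=\{j\in B:\delta^2/n\le ty_j\le1\}$. By concavity, the second event has probability at least

$$1-\exp\Big(-t\sum_{j\in B(t)}z_{\ell j}\Big)\ge\frac{1-\mathrm e^{-t\zeta}}{\zeta}\sum_{j\in B(t)}z_{\ell j}.$$

Thus the left side of (7) is at least $\sum_{j\in B}z_{\ell j}I_j$, where

$$I_j=\int_\delta^\infty\mathbf 1[j\in B(t)]\,\big(1-\mathrm e^{-(tp_\ell-\delta^2)_+}\big)\frac{1-\mathrm e^{-t\zeta}}{\zeta}\,\frac{dt}{t^2}.$$

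Centers with $y_j<\delta\zeta/n$ contribute at most $\delta\zeta$ to $\zeta$. For any other $j\in B$, put $\tau=\max\{\zeta,y_j/\delta\}$. Lightness gives $\zeta\le\tau\le p_\ell\le1$, and we have $\delta/n\le y_j/\tau\le\delta$.

Whenever $u=t\tau$ lies in $[\delta,1/\delta]$, it follows that $t\ge\delta$, that $j\in B(t)$, and that

$$1-\mathrm e^{-(tp_\ell-\delta^2)_+}\ge1-\mathrm e^{-(1-\delta)u}\ge(1-\delta)(1-\mathrm e^{-u}),\qquad\frac{1-\mathrm e^{-t\zeta}}\zeta\ge\frac{1-\mathrm e^{-u}}\tau .$$

Consequently

$$I_j\ge(1-\delta)\int_\delta^{1/\delta}(1-\mathrm e^{-u})^2\,\frac{du}{u^2}\ge(1-\delta)(\ln4-2\delta).$$

The last step uses (4) and the bound $\min\{1,u^{-2}\}$ on the integrand. This proves (7). ∎

A heavy pair can be served at many scales, which makes its contribution smaller.

**Lemma 2.** $\displaystyle W_{\rm heavy}\le\frac{3(\ln n+\delta^{-2})}{\ln(1/\delta)}\,\Psi$.

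*Proof.* Take $t_0=\delta^2$ and open centers independently with

$$\pi_j(t)=\begin{cases}1&\text{if }ty_j\ge\delta^2,\\ ty_j&\text{if }\delta^2/n\le ty_j<\delta^2,\\0&\text{otherwise.}\end{cases}$$

The right side of (6) is at most $(\ln n+\delta^{-2})\Psi$.

Put $\tau_{jk}=\min\{y_j,ny_k\}$, and call $(j,k)$ *active* at $t$ if $\delta^2\le t\tau_{jk}\le\delta$. In that case $\pi_j(t)=1$ and $\pi_k(t)>0$.

Fix $t$. Let $\hat z_{\ell jk}=z_{\ell jk}$ if $(\ell,j)$ is heavy and $(j,k)$ is active, and let $\hat z_{\ell jk}=0$ otherwise. With the convention $0/0=0$, define

$$a_{\ell k}=\sum_j\hat z_{\ell jk},\qquad a'_{jk}=\frac{\sum_\ell w_\ell\hat z_{\ell jk}}{c_j},\qquad Z_k=\frac{t\,\mathbf 1[k\in S_t]}{\pi_k(t)}.$$

By (5), $a_{\ell k}\le y_k$ and $a'_{jk}\le y_k$. We also have

$$t\sum_ka_{\ell k}\le1,\qquad t\sum_ka'_{jk}\le1.\tag{8}$$

To see this, consider either sum. If every nonzero term has $tny_k\le\delta$, the left side is at most $\delta$. Otherwise the sum involves some $\hat z_{\ell jk}>0$ with $ty_j\le\delta$. For the first sum, heaviness then gives the bound $tp_\ell<ty_j/\delta\le1$. For the second, (5) gives the bound $ty_j\le1$.

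Now set

$$\xi^t_{\ell j}=\frac{\sum_k\hat z_{\ell jk}Z_k}{\max\{1,\ \sum_ka_{\ell k}Z_k,\ \sum_ka'_{jk}Z_k\}}.$$

The numerator is positive only if $j\in S_t$ and $S_t$ meets $A_\ell$. The denominator enforces the layer and capacity bounds. So $\xi^t$ is a plan.

Fix $k$ with $\hat z_{\ell jk}>0$. Then $\mathbb EZ_k=t$ and $Z_k\le\max\{t,1/y_k\}$, so $a_{\ell k}Z_k\le1$ and $a'_{jk}Z_k\le1$. The denominator is therefore at most

$$1+\sum_{k'\ne k}(a_{\ell k'}+a'_{jk'})Z_{k'}.$$

This quantity is independent of $Z_k$, and its mean is at most $3$ by (8). Jensen's inequality gives $\mathbb E\,\xi^t_{\ell j}\ge(t/3)\sum_k\hat z_{\ell jk}$.

If $z_{\ell jk}>0$, then $0<\tau_{jk}\le1$, and $(j,k)$ is active on $[\delta^2/\tau_{jk},\delta/\tau_{jk}]\subseteq[t_0,\infty)$. Hence the left side of (6) is at least $\frac13\ln(1/\delta)\,W_{\rm heavy}$. ∎

### 2.2. Technical lemmas for the lower bounds

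The first lemma turns the integral (4) into a set system of polynomial size.

**Lemma 3.** *Let $\Sigma$ be a finite set and $K\ge4$ an integer. There are a list $\mathcal T$ of $K^4|\Sigma|$ subsets of $\Sigma$ and a number $\theta>0$ such that*

$$\Phi(U,U')=\theta\cdot\#\{T\in\mathcal T:\ T\text{ meets both }U\text{ and }U'\}$$

*satisfies, for all $\sigma\in\Sigma$ and $U,U'\subseteq\Sigma$,*

$$\Phi(\{\sigma\},\{\sigma\})\ge\ln K-2,\qquad\Phi(U,U')\le K/2,$$

$$\Phi(U,U')\le(\ln2+1/K)(|U|+|U'|)+|U\cap U'|\ln K.$$

*Proof.* Let $Z=K/2-1$. Draw $\lambda\in[2/K,1]$ with density $1/(Z\lambda^2)$, and include each element in $T$ independently with probability $1-\mathrm e^{-\lambda}$. Put $\Phi_0(U,U')=Z\Pr[T\text{ meets both}]$. Since $1-\mathrm e^{-\lambda}\ge\lambda-\lambda^2/2$, we have $\Phi_0(\{\sigma\},\{\sigma\})\ge\ln(K/2)-1/2$.

If $T$ meets both sets, then it meets $U\cap U'$, or it meets both $U\setminus U'$ and $U'\setminus U$. Given $\lambda$, this has probability at most

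$$\lambda|U\cap U'|+\tfrac12(1-\mathrm e^{-\lambda|U|})^2+\tfrac12(1-\mathrm e^{-\lambda|U'|})^2.$$

By (4), $\Phi_0(U,U')\le|U\cap U'|\ln K+(|U|+|U'|)\ln2$.

Let $\mathcal T$ consist of independent samples, and put $\theta=Z/|\mathcal T|$. By Hoeffding's inequality and a union bound, $|\Phi-\Phi_0|\le1/K$ everywhere, except with probability at most $2\cdot4^{|\Sigma|}\mathrm e^{-8|\Sigma|}<0.01$. The assertions follow, because $\Phi\le Z$ and $\Phi$ vanishes when an argument is empty. ∎

A *game* consists of an oriented graph $(V,E)$, finite sets $\Omega$ and $\Sigma$, and two maps $\varphi_{e,u},\varphi_{e,v}:\Omega\to\Sigma$ for every edge $e=uv$. A labeling $a\in\Omega^V$ *satisfies* $e$ if $\varphi_{e,u}(a_u)=\varphi_{e,v}(a_v)$. A *list system* $L$ gives each vertex a set $L_u\subseteq\Omega$ with $|L_u|\le K$. Write

$$|L|=\sum_u|L_u|,\qquad\mathrm{agr}(L)=\sum_{e=uv}|\varphi_{e,u}(L_u)\cap\varphi_{e,v}(L_v)|.$$

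A game defines a location instance as follows.

- The locations are the elements of $V\times\Omega$, and the sites are the elements of $E\times\mathcal T$. All capacities equal $m$.
- For $e=uv$, site $(e,T)$ has demand $1$ for each location $(u,\omega)$ with $\varphi_{e,u}(\omega)\in T$.
- The same site has unit revenue $\theta$ at each location $(v,\omega)$ with $\varphi_{e,v}(\omega)\in T$.
- All other demands and revenues are zero.

A labeling $a$ gives a point $[x^a,y^a]\in\chi$: open the locations $(u,a_u)$, and serve each attracted site $(uv,T)$ at $(v,a_v)$. Its revenue is

$$r\cdot x^a=\sum_{e=uv}\Phi\big(\{\varphi_{e,u}(a_u)\},\{\varphi_{e,v}(a_v)\}\big).\tag{9}$$

Both $\chi$ and $[x^a,y^a]$ depend only on the maps at the tails of the edges. The maps at the heads affect only $r$.

**Lemma 4.** *For every $[x,y]\in\chi$ there is a list system $L$ with $|L|\le\sum_{u,\omega}y_{u\omega}$ and*

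$$r\cdot x\le(\ln2+1/K)\sum_{u,\omega}\deg(u)\,y_{u\omega}+\mathrm{agr}(L)\ln K.$$

*Proof.* Let $S_u=\{\omega:y_{u\omega}=1\}$. Put $L_u=S_u$ if $|S_u|\le K$, and $L_u=\emptyset$ otherwise. The sites of $e=uv$ earn at most $\Phi(\varphi_{e,u}(S_u),\varphi_{e,v}(S_v))$. If $|S_u|$ or $|S_v|$ exceeds $K$, this is at most $K/2\le(|S_u|+|S_v|)\ln2$. Otherwise use the last bound of Lemma 3. Now sum over the edges. ∎

For the rest of this subsection, fix $\beta\in(0,1/7)$ and let $n$ be large. Set

$$N=\lfloor n^\beta\rfloor,\qquad R=\lfloor n/N\rfloor,\qquad h=\lfloor N^{0.9}\rfloor,\qquad D=\ln^2n,\qquad C=\lceil5/\beta\rceil.$$

Let $Q=2^b$ be the largest power of two with $Q^{1+\beta}\le R/N^3$, and let $K=\lfloor Q/N\rfloor$. Then $b=\Theta(\log n)$ and

$$\ln K=\Big(\frac{1-4\beta}{1+\beta}-\beta\Big)\ln n+O(1)\ge(1-6\beta)\ln n.\tag{10}$$

**Lemma 5.** *There is a graph on $N$ vertices, with all degrees $(1+o(1))D$, in which any $k\le4h$ vertices span at most $(1+\beta)k$ edges.*

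*Proof.* Include each edge independently with probability $D/N$. The degree condition holds with high probability by Chernoff's bound. The expected number of $k$-sets violating the second condition is at most

$$\Big(\frac{\mathrm eN}k\Big)^k\Big(\frac{\mathrm ekD}{2N}\Big)^{(1+\beta)k}\le\big(\mathrm e^2D^2(k/N)^\beta\big)^k.$$

The sum over $1\le k\le4h$ tends to zero. ∎

Fix such a graph $(V,E)$, orient it arbitrarily, and let $\Delta$ be its maximum degree. Take $\Omega=[R]$ and $\Sigma=\mathbb F_2^b$. Given tables $g_{e,u},g_{e,v}:\Omega\to\Sigma$, each string $s\in\Sigma^E$ defines a game by

$$\varphi_{e,u}=g_{e,u},\qquad\varphi_{e,v}=g_{e,v}+s_e\qquad(e=uv).$$

Call $s$ *satisfiable* if some labeling satisfies every edge. Call it *sound* if $\mathrm{agr}(L)\le C(|L|+N)$ for every list system $L$. For $F\subseteq E$, with $a$ uniform in $\Omega^V$, put

$$\psi_e(a)=Q\,\mathbf 1[a\text{ satisfies }e]-1,\qquad H_F(s)=\mathbb E_a\prod_{e\in F}\psi_e(a).$$

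**Lemma 6.** *The tables can be chosen so that*

(a) *at most a fraction $6n^{-2N}$ of the strings are not sound;*

(b) $\sum_{1\le|F|\le2h}\max_s|H_F(s)|\le1/b$.

*Proof.* Choose all table entries independently and uniformly. We show that each property fails with probability at most $1/3$.

(a) Fix $s$ and $L$, and condition on the head tables. The quantity $\mathrm{agr}(L)$ is at most the number of pairs $(e=uv,\ \omega\in L_u)$ with $g_{e,u}(\omega)\in\varphi_{e,v}(L_v)$. These are at most $\Delta|L|$ independent events, each of probability at most $K/Q\le1/N$. For $j=C(|L|+N)$,

$$\Pr[\mathrm{agr}(L)\ge j]\le\binom{\Delta|L|}{j}N^{-j}\le(\mathrm e\Delta/N)^j\le N^{-j/2}\le n^{-2(|L|+N)}.$$

There are at most $n^k$ list systems with $|L|=k$. So $s$ fails to be sound with probability at most $2n^{-2N}$. Average over $s$ and apply Markov's inequality.

(b) Fix $s$ and $F$ with $1\le|F|\le2h$. Let $W$ be the set of endpoints of $F$, so that $|W|\le4h$. Put $t=2b$. For independent uniform labelings $a^1,\dots,a^t$,

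$$\mathbb E_g\,H_F(s)^t=\mathbb E_{a^1,\dots,a^t}\prod_{e\in F}\mathbb E_g\prod_{i=1}^t\psi_e(a^i).$$

Let $k_u$ be $t$ minus the number of distinct labels among $a^1_u,\dots,a^t_u$. Expand each factor as

$$\psi_e(a)=\sum_{\sigma\in\Sigma\setminus\{0\}}(-1)^{\sigma\cdot(g_{e,u}(a_u)+g_{e,v}(a_v)+s_e)}.\tag{11}$$

A tuple $(\sigma_1,\dots,\sigma_t)$ survives the expectation over $g_{e,u}$ only if $\sum_{i:\,a^i_u=\omega}\sigma_i=0$ for every $\omega$. These equations have $Q^{k_u}$ solutions. If $k_u<t/2$, some label occurs exactly once, and then no solution has all $\sigma_i\ne0$. The same holds at $v$. Therefore

$$\Big|\mathbb E_g\prod_i\psi_e(a^i)\Big|\le Q^{\min\{k_u,k_v\}}\,\mathbf 1[k_u\ge t/2,\ k_v\ge t/2].$$

Applying Lemma 5 to the sets $\{u\in W:k_u\ge j\}$ and summing over $j\ge1$ gives

$$\sum_{uv\in F}\min\{k_u,k_v\}\le(1+\beta)\sum_{u\in W}k_u.$$

The variables $k_u$ are independent. Also $\Pr[k_u=k]\le\binom tk(t/R)^k$, since $k$ of the labels must repeat an earlier one. Hence

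$$\mathbb E_g\,H_F(s)^t\le\Big(\sum_{k\ge t/2}\binom tk\big(tQ^{1+\beta}/R\big)^k\Big)^{|W|}\le(4t/N^3)^{t|W|/2}.$$

The function $H_F$ depends only on $(s_e)_{e\in F}$, which takes $Q^{|F|}$ values. By Lemma 5, $|W|\ge7|F|/8$. Since $t$ is even,

$$\mathbb E_g\max_s|H_F(s)|\le Q^{|F|/t}(4t/N^3)^{7|F|/16}\le(2N^{-1.3})^{|F|}.$$

There are at most $(ND)^j$ sets $F$ of size $j$. So the sum in (b) has expectation $O(DN^{-0.3})=o(1/b)$, and Markov's inequality applies. ∎

Fix such tables, and regard $s$ as a string of $b|E|$ bits. A distribution on strings is *$2h$-wise uniform* if every set of at most $2h$ bits is uniformly distributed. Equivalently, every nonconstant character of degree at most $2h$ has mean zero.

**Lemma 7.** *There are $2h$-wise uniform distributions $\mu$ and $\nu$, with rational probabilities, such that $\mu$ is supported on sound strings and $\nu$ gives mass at least $1-1/b$ to satisfiable strings.*

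*Proof.* Suppose that no $2h$-wise uniform distribution is supported on sound strings. By separation, some polynomial $P$ of degree at most $2h$ has uniform mean zero and is positive on every sound string. It has at most $n^{2h}$ Fourier coefficients, each of absolute value at most $\mathbb E|P|$. Lemma 6(a) gives

$$0<\mathbb E|P|=2\,\mathbb E\max\{-P,0\}\le12\,n^{2h-2N}\,\mathbb E|P|,$$

which is impossible. So $\mu$ exists. It can be chosen rational because it solves a rational linear system.

Next, let

$$H(s)=\sum_{F\subseteq E}H_F(s)=Q^{|E|}\Pr_a[a\text{ satisfies every edge}].$$

This is a probability density relative to the uniform distribution, supported on satisfiable strings. By (11), every character occurring in $H_F$ uses bits from exactly the blocks $s_e$ with $e\in F$. Give $\nu$ the density

$$\frac{1}{1+1/b}\Big(H+\frac1b-\sum_{1\le|F|\le2h}H_F\Big).$$

This function is rational, has mean one, and contains no nonconstant character of degree at most $2h$. By Lemma 6(b) it is at least $H/(1+1/b)$. It is therefore nonnegative and gives the required mass to satisfiable strings. ∎

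### 2.3. The approximation threshold

**Theorem 1.** *For all $m$, $c$ and $d$, the relaxation $\mathcal R^*$ is described by $O(mn^2)$ linear inequalities and has gap at most*

$$\log_4n+O\Big(\frac{\log n}{\log\log n}\Big).$$

*The implied constant is absolute.*

*Proof.* The count of inequalities is read off (3). By Propositions 1 and 3 and Lemmas 1 and 2, for every $\delta\in(0,1/2]$ the gap is at most

$$\frac{\ln(n/\delta^2)+1/\delta}{(1-\delta)^2(\ln4-2\delta)}+\frac{3(\ln n+\delta^{-2})}{\ln(1/\delta)}.$$

For large $n$, take $\delta=(\ln n)^{-1/2}$. The first term is $\log_4n+O(\sqrt{\log n})$, and the second is $12\ln n/\ln\ln n$. ∎

The lower bound uses two known results. The *psd rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $A_i,B_j$ with $M_{ij}=\mathrm{tr}(A_iB_j)$.

**Factorization theorem** ([10, 11, 12]; see also [16, Theorem 2.4]). *If $\mathcal R$ has size $k$, then any matrix recording the slacks of inequalities valid for $\mathcal R$ at points of $\mathcal R$ has psd rank at most $k+1$.*

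**Rank bound** (Pelleriti and Pokutta [16, Main Theorem 1]). *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $(s^i)$ and $(\bar s^j)$ be finite lists of bit strings of a common length, with repetitions allowed. Suppose that a uniformly chosen member of either list is $2h$-wise uniform, where $h\ge1$. Let $P_j$ be polynomials of degree at most $h$ with $M_{ij}=P_j(s^i)\in[0,1]$.*

*Let $0<\rho<1$. Choose $j$ uniformly, and obtain $s$ from $\bar s^j$ by flipping each bit independently with probability $(1-\rho^2)/2$. If $\mathbb E\,P_j(s)\le-\gamma<0$, then*

$$\kappa_2\,(\mathrm{rank}_{\rm psd}M)^2\ge\gamma\exp\big(\kappa_1h(1-\rho)^{3/2}\big).$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is an instance with $n$ locations, $m\le n^5$ sites and demands in $\{0,1\}$ on which every relaxation with gap at most $(1-\varepsilon)\log_4n$ has size greater than $\exp(n^{\varepsilon/8})$.*

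*Proof.* Use the construction of Section 2.2 with $\beta=\varepsilon/7$. The games of all strings $s$ have the same tail maps. They therefore define a single set $\chi$, with different revenue vectors $r^s$. This instance has $NR\le n$ locations and $|E|K^4Q\le n^5$ sites. Add locations with zero demands and revenues until there are $n$.

For sound $s$, Lemma 4 shows that

$$r^s\cdot x\le\big((\ln2+1/K)\Delta+C\ln K\big)\sum_{u,\omega}y_{u\omega}+CN\ln K\tag{12}$$

is valid for $\chi$. Each point $[x^a,y^a]$ opens $N$ locations, so the right side takes the same value $\Lambda$ at all these points. Since $C\ln K=o(D)$,

$$\Lambda=(\ln2+o(1))\,ND.$$

Let $\mathcal R$ have gap at most $\alpha=(1-7\beta)\log_4n$. By Proposition 1, $\mathcal R$ satisfies (12) with the right side multiplied by $\alpha$. The slack of that inequality at $[x^a,y^a]$ is $\alpha\Lambda P_a(s)$, where

$$P_a(s)=1-\frac{r^s\cdot x^a}{\alpha\Lambda}.$$

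For sound $s$ this lies in $[0,1]$. Each term of (9) depends on a single block $s_e$, so $P_a$ has degree at most $b\le h$.

Represent the distributions $\mu$ and $\nu$ of Lemma 7 by lists $(s^i)$ and $(\bar s^j)$. For each $j$, choose a labeling $a(j)$ that satisfies every edge of the game $\bar s^j$ if one exists, and an arbitrary labeling otherwise. Put $M_{ij}=P_{a(j)}(s^i)$.

Take $\rho=1-b^{-2}$. The noise leaves a given block unchanged with probability at least $1-1/b$. If $\bar s^j$ is satisfiable, each unchanged block contributes at least $\ln K-2$ to (9). All other contributions are nonnegative. Using $|E|=(1+o(1))ND/2$ and (10), we obtain

$$\mathbb E\,P_{a(j)}(s)\le1-\frac{(1-1/b)^2|E|(\ln K-2)}{\alpha\Lambda}\le1-(1-o(1))\frac{1-6\beta}{1-7\beta}\le-\frac\beta2 .$$

The rank bound gives $\mathrm{rank}_{\rm psd}M\ge\exp(\Omega(h/b^3))$. Here $h/b^3=n^{9\varepsilon/70-o(1)}$, and $9/70>1/8$. The factorization theorem completes the proof. ∎

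**Corollary 1.** *Consider instances with $m\le n^5$, and fix a size bound between $n^8$ and $\exp(n^{o(1)})$. The best worst-case gap of relaxations within that bound is $(1+o(1))\log_4n$, both for linear and for semidefinite programs.*

We finally turn to algorithms. The optimization problem corresponding to (2) is to maximize revenue per unit of cost:

$$\mathrm{OPT}=\max_{[x,y]\in\chi}\frac{r\cdot x}{f_0+f\cdot y},\qquad r,f\ge0,\ f_0>0.$$

**Theorem 3.** *For rational data, $\mathrm{OPT}$ can be estimated within a factor $(1+o(1))\log_4n$ in polynomial time. For no $\varepsilon>0$ can it be estimated within $(\log n)^{1-\varepsilon}$ in polynomial time, unless NP has randomized quasi-polynomial time algorithms.*

*Proof.* Maximizing the ratio over $\mathcal R^*$ is a linear-fractional program. By Proposition 1 and Theorem 1, its value has the stated accuracy.

For hardness, take any game and its location instance, with $f_{u\omega}=\deg(u)$ and $f_0=|E|$. If the game is satisfiable, then (9) gives $\mathrm{OPT}\ge(\ln K-2)/3$.

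Suppose instead that no labeling satisfies more than $K^{-3}|E|$ edges. Choosing a random label from each nonempty list satisfies at least $\mathrm{agr}(L)/K^2$ edges in expectation, so $\mathrm{agr}(L)\le|E|/K$. Lemma 4 then gives $\mathrm{OPT}\le1$.

By the PCP theorem and parallel repetition [20, 21], a 3SAT formula of length $M$ can be converted in time $M^{O(k)}$ into a game with $K=2^k$ that falls under the first case if the formula is satisfiable, and under the second otherwise. The list $\mathcal T$ is obtained by the sampling in Lemma 3, to exponentially small error in distribution.

Take $k=\lceil(\log M)^A\rceil$. Then $\log n=O((\log M)^{A+1})$, and the two cases differ by a factor $\Omega(k)$. For a large enough constant $A$, this exceeds $(\log n)^{1-\varepsilon}$. ∎

## 3. Conclusion

The compact system (3) implies every valid inequality of $\mathrm{conv}(\chi)$ up to the factor $(1+o(1))\log_4n$, with no search over subsets of sites or locations. No family of additional cuts or lifted variables improves the worst-case leading constant, as long as it has a linear or semidefinite description of size $\exp(n^{o(1)})$. The hard instances have no binding capacities, so the threshold comes from the maximum attraction principle itself.

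We have not shown that the sharp constant also holds for arbitrary polynomial-time algorithms, and we have not determined the exact trade-off between size and gap. A budget constraint on $y$ is preserved by our rounding only in expectation, so the problem with a hard budget in [2] lies outside these results.
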